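# The cost of omitting a coupling block from inexact block triangular preconditioners for double saddle-point systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case convergence of GMRES changes when one of the two coupling blocks is omitted from an inexact block triangular preconditioner for a double saddle-point system, as recently proposed by Liang and Huang. The leading blocks and all approximations are assumed to be symmetric positive definite. The preconditioned matrix is shown to be always positive stable. When the three spectral equivalence intervals contain $1$, and that of the Schur complement has endpoint ratio at least $2$, we obtain dimension-independent upper and lower bounds on the worst-case iteration count. They agree up to absolute constants for small tolerances $\varepsilon$. For exact inner solves and an approximation $Q$ of the Schur complement $\Sigma$ with $Q\preceq\Sigma\preceq\kappa Q$, the count has order $\kappa^{3/4}\log(1/\varepsilon)$, whereas keeping both blocks, or neither, gives at most order $\kappa^{1/2}\log(1/\varepsilon)$. The loss depends on how far $Q$ underestimates the omitted part of $\Sigma$, and rescaling $Q$ removes it. On particular systems, the omission instead lowers the count to $O(\log(\kappa/\varepsilon))$.

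**AMS classification.** 65F08, 65F10, 30C85.

## 1. Introduction

Saddle-point systems whose leading block splits into two uncoupled parts occur in distributed optimal control [18] and in flow problems with the velocity ordered by components [2]. Let $n\ge m\ge p$, let $A\in\mathbb R^{n\times n}$ and $E\in\mathbb R^{p\times p}$ be symmetric positive definite (SPD), and let $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank. We study linear systems with the matrix

$$
\mathcal A=\begin{pmatrix}A&0&B^T\\0&E&C\\B&C^T&0\end{pmatrix}.
$$

Its Schur complement is, up to sign, $\Sigma=S+T$, where $S=BA^{-1}B^T$ and $T=C^TE^{-1}C$. Given SPD approximations $\widehat A,\widehat E,Q$ of $A,E,\Sigma$, consider

$$
\mathcal P_{\rm D}=\begin{pmatrix}\widehat A&0&0\\0&\widehat E&0\\0&0&-Q\end{pmatrix},\quad
\mathcal P=\begin{pmatrix}\widehat A&0&0\\0&\widehat E&C\\0&0&-Q\end{pmatrix},\quad
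\mathcal P_{\rm F}=\begin{pmatrix}\widehat A&0&B^T\\0&\widehat E&C\\0&0&-Q\end{pmatrix}.
$$

The block diagonal preconditioner $\mathcal P_{\rm D}$ and the fully coupled triangular preconditioner $\mathcal P_{\rm F}$ are classical [1]. With exact blocks, GMRES terminates in at most three and two steps, respectively [15]. With exact inner solves and inexact $Q$, the former takes about twice as many steps as the latter; see Fischer et al. [9] and, for nonsymmetric extensions, Southworth et al. [20]. Eigenvalue bounds for inexact versions were given by Simoncini [19] and Notay [16]. GMRES estimates under norm or field-of-values equivalence appear in [6, 14].

For double and multiple saddle-point systems, eigenvalue bounds for symmetric preconditioners have been derived by Bradley and Greif [5], Bergamaschi et al. [4], and Bergamaschi and Bergamaschi [3]. Liang and Huang [13] introduced the intermediate preconditioner $\mathcal P$, together with a randomized construction of $Q$. They bounded the real and nonreal eigenvalues and observed mesh-independent iteration counts for Poisson control. However, their enclosure of the nonreal eigenvalues contains the origin, so it yields no convergence rate.

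Since $\mathcal P$ lies between $\mathcal P_{\rm D}$ and $\mathcal P_{\rm F}$, one might expect its iteration count to lie between theirs. We know of no work on this question, or of any GMRES bound for $\mathcal P$. To state our answer, assume that

$$
a_-\widehat A\preceq A\preceq a_+\widehat A,\qquad e_-\widehat E\preceq E\preceq e_+\widehat E,\qquad s_-Q\preceq\Sigma\preceq s_+Q,\qquad S\preceq dQ, \tag{1.1}
$$

where

$$
0<a_-,e_-,s_-\le1\le a_+,e_+,\qquad 1\le d\le s_+ . \tag{1.2}
$$

Such constants always exist, and the last condition in (1.1) is automatic if $d=s_+$. Put

$$
\begin{gathered}
r=\min\{a_-,e_-\},\qquad \ell=\min\{r,s_-\},\qquad \rho=\max\{r,\sqrt{rs_-}\},\\
R=\min\{d,\sqrt{a_+d}\},\qquad L=\max\{a_+,e_+s_+\},\qquad L_{\rm F}=\max\{a_+d,e_+s_+\},\\
\nu=\sqrt{\frac{LR}{\ell\rho}},\qquad \nu_{\rm F}=\sqrt{\frac{L_{\rm F}}{\ell\rho}} .
\end{gathered} \tag{1.3}
$$

Our contributions are the following.

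- All eigenvalues of $\mathcal P^{-1}\mathcal A$ have positive real part. We give an enclosure that excludes the origin and a resolvent bound on its boundary (Theorem 2.1).
- If $s_+\ge2s_-$ and $\varepsilon\le1/(2\nu)$, the worst-case iteration counts under (1.1)–(1.2) have exact order $\nu\log(1/\varepsilon)$ for $\mathcal P$ and $\nu_{\rm F}\log(1/\varepsilon)$ for $\mathcal P_{\rm F}$ (Theorem 3.1). Always $\nu\ge\nu_{\rm F}$, with equality if and only if $d=1$ or $a_+\ge e_+s_+$.
- For exact inner solves, $\nu/\nu_{\rm F}=d^{1/4}$, so $\mathcal P$ can be slower than both classical preconditioners by an unbounded factor. In this case we find the exact eigenvalue set, the asymptotic convergence factor and, for $s_-\le1/4$ and $d\to\infty$, the constant in the fourth-root law (Section 4).

Section 2 contains the spectral analysis and Section 3 the iteration bounds. Section 4 treats exact inner solves. Section 5 covers a control problem and gives systems on which the omission helps, and Section 6 concludes.

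We write $\lambda=\xi+\mathrm i\eta$, and $X\lesssim Y$ means $X\le cY$ with an absolute constant $c$. The set $\Pi_k$ consists of the real polynomials $q$ of degree at most $k$ with $q(0)=1$. For a continuum $K\subset\mathbb C$ with connected complement, $g_K$ is the Green function of that complement with pole at infinity. We use the Bernstein–Walsh inequality $|q(\lambda)|\le e^{kg_K(\lambda)}\max_K|q|$ for polynomials of degree at most $k$ [17], and the formula

$$
\cosh g_{[\alpha,\beta]}(\lambda)=\frac{|\lambda-\alpha|+|\lambda-\beta|}{\beta-\alpha}. \tag{1.4}
$$

## 2. Spectral analysis of the preconditioned matrices

In this section and the next, we treat $\mathcal P$ and $\mathcal P_{\rm F}$ together. **Statements for $\mathcal P_{\rm F}$ are obtained by replacing $(L,R,\nu)$ with $(L_{\rm F},1,\nu_{\rm F})$.** In both cases, $\ell\le r\le\rho\le\sqrt r\le1\le R\le L$.

Following [13], let $\mathcal D=\operatorname{diag}(\widehat A,\widehat E,Q)$ and

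$$
\widetilde A=\widehat A^{-\frac12}A\widehat A^{-\frac12},\quad \widetilde E=\widehat E^{-\frac12}E\widehat E^{-\frac12},\quad \bar B=Q^{-\frac12}B\widehat A^{-\frac12},\quad \bar C=\widehat E^{-\frac12}CQ^{-\frac12}.
$$

Set $\widetilde{\mathcal A}=\mathcal D^{-\frac12}\mathcal A\mathcal D^{-\frac12}$ and $\widetilde{\mathcal P}=\mathcal D^{-\frac12}\mathcal P\mathcal D^{-\frac12}$. The matrix $N=\widetilde{\mathcal A}\widetilde{\mathcal P}^{-1}$ is similar to $\mathcal P^{-1}\mathcal A$, and

$$
\lambda\widetilde{\mathcal P}-\widetilde{\mathcal A}=
\begin{pmatrix}\lambda I-\widetilde A&0&-\bar B^T\\0&\lambda I-\widetilde E&(\lambda-1)\bar C\\-\bar B&-\bar C^T&-\lambda I\end{pmatrix}. \tag{2.1}
$$

For $\lambda\notin[r,L]$, eliminating the first two blocks leaves $-W(\lambda)$, where

$$
W(\lambda)=\lambda I-\bar B(\widetilde A-\lambda I)^{-1}\bar B^T-(1-\lambda)\bar C^T(\widetilde E-\lambda I)^{-1}\bar C .
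$$

Let $(a_i,u_i)$ and $(e_j,v_j)$ be orthonormal eigenpairs of $\widetilde A$ and $\widetilde E$. For a unit vector $z\in\mathbb C^m$, put $\sigma_i=|u_i^T\bar B^Tz|^2/a_i$ and $\tau_j=|v_j^T\bar Cz|^2/e_j$. Then

$$
f(\lambda):=z^*W(\lambda)z=\lambda-\sum_i\sigma_i\varphi_{a_i}(\lambda)-\sum_j\tau_j\psi_{e_j}(\lambda), \tag{2.2}
$$

where

$$
\varphi_t(\lambda)=\frac t{t-\lambda},\qquad \psi_t(\lambda)=\frac{t(1-\lambda)}{t-\lambda}.
$$

By (1.1), the sums $\sigma=\sum\sigma_i$, $\tau=\sum\tau_j$ and $s=\sigma+\tau$ satisfy $\sigma\le d$ and $s_-\le s\le s_+$. For $\mathcal P_{\rm F}$, the $(1,3)$ block of (2.1) is $(\lambda-1)\bar B^T$, and $\psi_{a_i}$ replaces $\varphi_{a_i}$ in (2.2). Below, $t\in[r,L]$ denotes any of the $a_i$ or $e_j$.

### 2.1. Bounds for small and large eigenvalues

**Lemma 2.1.** *Assume (1.1)–(1.2).*

1. *If $\xi\le0$, then $\Re f(\lambda)<0$.*
2. *If $|\lambda|\le\ell/3$, then $|f(\lambda)|\ge\ell/6$.*
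3. *If $|\lambda|\ge4L$, then $|f(\lambda)|\ge2L/3$.*

*Proof.* For $\xi\le0$, both

$$
\Re\varphi_t=\frac{t(t-\xi)}{|t-\lambda|^2}\qquad\text{and}\qquad \Re\psi_t=\frac{t\big((1-\xi)(t-\xi)+\eta^2\big)}{|t-\lambda|^2}
$$

are positive, which gives part 1.

For $|\lambda|\le\ell/3$, the numbers $\varphi_t-1=\lambda/(t-\lambda)$ and $\psi_t-1=\lambda(1-t)/(t-\lambda)$ have modulus at most $1/2$. Hence $-\Re f\ge s/2-\ell/3\ge\ell/6$.

For $|\lambda|\ge4L$, we have $|\varphi_t|\le1/3$ and $|\psi_t|\le5t/3$. The sums in (2.2) therefore contribute at most $\frac53e_+s_+$ for $\mathcal P$, and at most $\frac53(a_+d+e_+s_+)$ for $\mathcal P_{\rm F}$. In either case this is at most $10L/3$. ∎

### 2.2. Bounds for nonreal eigenvalues

**Lemma 2.2.** *Assume (1.1)–(1.2), and let $\eta\ne0$.*

1. *If $\xi\le r/2$, then $|r-\lambda|\,|f(\lambda)|\ge(r-2\xi)|\eta|$.*
2. *If $|\lambda|\le\frac12\sqrt{rs_-}$, then $|r-\lambda|\,|f(\lambda)|\ge2|\lambda||\eta|$.*
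3. *If $\xi\ge0$ and $|\lambda|-\xi\ge4R$, then $|f(\lambda)|\ge\frac3{10}|\eta|$.*

*Proof.* Write $[w]=\Im w/\eta$, so that $|w|\ge[w]\,|\eta|$. Note that $[\lambda^2]=2\xi$, $[1/\lambda]=-|\lambda|^{-2}$ and $[1/(t-\lambda)]=|t-\lambda|^{-2}$. We apply $[\,\cdot\,]$ to three multiples of $f$.

**Step I: the multiplier $r-\lambda$.** Partial fractions give

$$
[(r-\lambda)\varphi_t]=-\frac{t(t-r)}{|t-\lambda|^2},\qquad
[(r-\lambda)\psi_t]=t\left(\frac{(t-1)(t-r)}{|t-\lambda|^2}-1\right).
$$

Both are nonpositive, since $|t-\lambda|^2\ge(t-r)^2\ge(t-1)(t-r)$. Thus $[(r-\lambda)f]\ge r-2\xi$.

**Step II: the multiplier $(r-\lambda)/\lambda$.** Here

$$
\Big[\frac{r-\lambda}\lambda\varphi_t\Big]=-\frac r{|\lambda|^2}-\frac{t-r}{|t-\lambda|^2},\qquad
\Big[\frac{r-\lambda}\lambda\psi_t\Big]=-\frac r{|\lambda|^2}+\frac{(t-1)(t-r)}{|t-\lambda|^2}.
$$

The last fraction is nonpositive for $t\le1$. For $t>1$ it is at most $1$, because $|\lambda|\le1/2$ and $t(t-1)\le(t-\frac12)^2$. Consequently,

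$$
\Big[\frac{r-\lambda}\lambda f\Big]\ge-1+s\Big(\frac r{|\lambda|^2}-1\Big)\ge-1+\frac{3s}{s_-}\ge2 .
$$

**Step III: the multiplier $\lambda/(\lambda-1)$.** We have

$$
\Big[\frac{\lambda^2}{\lambda-1}\Big]=\frac{|\lambda|^2-2\xi}{|\lambda-1|^2},\qquad
\Big[\frac{\lambda\varphi_t}{\lambda-1}\Big]=\frac{t(|\lambda|^2-t)}{|\lambda-1|^2|t-\lambda|^2},\qquad
\Big[\frac{\lambda\psi_t}{\lambda-1}\Big]=-\frac{t^2}{|t-\lambda|^2}.
$$

Let $h=|\lambda|-\xi\ge4R$. Then $|t-\lambda|^2=(t-|\lambda|)^2+2th\ge2th$, and also $|t-\lambda|\ge|\eta|\ge h$. For $\mathcal P$, it follows that

$$
\frac{a_i}{|a_i-\lambda|^2}\le\min\Big\{\frac1{8R},\frac{a_+}{16R^2}\Big\}\le\frac1{8d}.
$$

For $\mathcal P_{\rm F}$, there are no terms $\varphi_t$. In both cases $|\lambda|\ge4$, so $2\xi\le|\lambda|^2/2$. Using $\sigma\le d$, we obtain

$$
\Big[\frac{\lambda f}{\lambda-1}\Big]\ge\frac38\,\frac{|\lambda|^2}{|\lambda-1|^2}.
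$$

Since $|\lambda|/|\lambda-1|\ge4/5$, part 3 follows. ∎

Define $\mathcal K=(\mathcal K_1\cup\mathcal K_2)\cap\{|\lambda|\le4L\}$, where

$$
\mathcal K_1=\Big\{\xi\ge\frac\ell4,\ |\eta|\le\frac\ell8\Big\},\qquad
\mathcal K_2=\Big\{\xi\ge\frac r4,\ |\lambda|\ge\frac{\sqrt{rs_-}}2,\ |\lambda|-\xi\le4R\Big\}.
$$

We have $\mathcal K\cap\mathbb R=[\ell/4,4L]$, and a point of $\mathcal K$ stays in $\mathcal K$ when it is rotated about the origin towards the positive real axis. Hence $\mathcal K$ and its complement are connected. Its boundary consists of segments, circular arcs and parabolic arcs of total length $\lesssim L$. The two lemmas now give the following result.

**Theorem 2.1.** *Assume (1.1)–(1.2). All eigenvalues of $N$ lie in the interior of $\mathcal K$, and the nonreal ones satisfy $\Re\lambda\ge r/2$. Moreover,*

$$
\|(\lambda I-N)^{-1}\|\lesssim(L/\ell)^6\qquad\text{for }\lambda\in\partial\mathcal K .
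$$

*Proof.* A point $\lambda$ outside the interior of $\mathcal K$ has distance at least $\ell/8$ from $[r,L]$. If $\xi\le0$, then $f(\lambda)\ne0$ by Lemma 2.1, and $\lambda\notin\partial\mathcal K$. If $\xi>0$, one of the following holds:

- $|\lambda|\ge4L$;
- $\xi\le\ell/4$ and $|\eta|\le\ell/8$, so that $|\lambda|\le\ell/3$;
- $|\lambda|<4L$, $|\eta|\ge\ell/8$, and either $\xi\le r/4$, or $|\lambda|\le\frac12\sqrt{rs_-}$, or $|\lambda|-\xi\ge4R$.

In each of these cases, Lemmas 2.1 and 2.2 give $|f(\lambda)|\ge\ell^2/(160L)$ for every unit vector $z$. Thus $\|W(\lambda)^{-1}\|\le160L/\ell^2$, and $\lambda$ is not an eigenvalue. The bound $\Re\lambda\ge r/2$ follows from part 1 of Lemma 2.2.

Now let $\lambda\in\partial\mathcal K$ and $\chi=L/\ell$. By (1.1), $\|\bar B\|,\|\bar C\|\le L$. In the block LDU factorization of (2.1), the inverses of the lower, diagonal and upper factors have norms $\lesssim\chi$, $\lesssim\chi^2$ and $\lesssim\chi^2$, respectively. Finally, $(\lambda I-N)^{-1}=\widetilde{\mathcal P}(\lambda\widetilde{\mathcal P}-\widetilde{\mathcal A})^{-1}$ and $\|\widetilde{\mathcal P}\|\lesssim\chi$. ∎

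**Remark 2.1.** We do not use the bound on imaginary parts in [13, Theorem 2.2], which does not hold as stated. For $\widehat A=\widehat E=Q=B=C=I_2$ and $A=E=\operatorname{diag}(\frac12,2)$, it gives $|\Im\lambda|\le1$, whereas $(3\pm\mathrm i\sqrt{23})/4$ are eigenvalues.

## 3. Worst-case iteration counts

We consider right-preconditioned GMRES in the $\mathcal D^{-1}$-norm, in exact arithmetic and without restarts. For fixed constants (1.2), define

$$
{\rm RES}_k=\sup\ \min_{q\in\Pi_k}\frac{\|q(N)v\|}{\|v\|},\qquad {\rm IT}(\varepsilon)=\min\{k:{\rm RES}_k\le\varepsilon\}.
$$

The supremum runs over all data of all dimensions that satisfy (1.1), and over all real $v\ne0$.

### 3.1. Upper bounds

Estimating residuals through Green functions is a standard technique [7]. We need a nonasymptotic form of it.

**Lemma 3.1.** *Let $K$ be a continuum, symmetric about the real axis and with connected complement, and let $0\notin K$. For every $k\ge1$ there is $q\in\Pi_k$ with $\max_K|q|\le6ke^{-kg_K(0)}$.*

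*Proof.* Let $\Psi$ map $\{|w|>1\}$ conformally onto the complement of $K$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The $k$th Faber polynomial $\Phi_k$ is real. By Grunsky's inequality [8, Chapter 4],

$$
\Phi_k(\Psi(w))=w^k+\sum_{j\ge1}c_jw^{-j},\qquad\sum_{j\ge1}j|c_j|^2\le k .
$$

The Cauchy–Schwarz inequality gives $|\Phi_k(\Psi(w))-w^k|\le k$ for $|w|^2\ge1+1/k$. By the maximum principle, $\max_K|\Phi_k|\le\sqrt e+k\le3k$.

Put $g=g_K(0)$. If $e^{kg}<2k$, take $q=1$. Otherwise $e^{2g}\ge1+1/k$, so $|\Phi_k(0)|\ge e^{kg}-k\ge e^{kg}/2$, and we take $q=\Phi_k/\Phi_k(0)$. ∎

**Lemma 3.2.** *We have $g_{\mathcal K}(0)\gtrsim1/\nu$.*

*Proof.* Write $g=g_{\mathcal K}$. We move towards the origin in three steps.

**Step I: the value at $-8R$.** On $\mathcal K$ we have $|\lambda|\le\xi+4R$ and $\eta^2=(|\lambda|-\xi)(|\lambda|+\xi)\le32RL$. Hence

$$
|8L-\lambda|\le8L-\xi+\frac{\eta^2}{8L}\le8L-\xi+4R .
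$$

By (1.4), $G=g_{[0,8L]}$ satisfies $\cosh G\le1+R/L$ on $\mathcal K$, while $\cosh G(-8R)=1+2R/L$. The maximum principle gives $g\ge G-\max_{\mathcal K}G$. As $R\le L$,

$$
g(-8R)\ge\operatorname{arcosh}(1+2R/L)-\operatorname{arcosh}(1+R/L)\ge\sqrt{R/(8L)} .
$$

**Step II: from $-8R$ to $-\rho/64$.** The function $g$ is positive and harmonic in $|\lambda+8R|<8R$. Harnack's inequality yields $g(-\rho/64)\gtrsim(\rho/R)\,g(-8R)$.

**Step III: from $-\rho/64$ to $0$.** Put $w_0=\sqrt{\ell/8}$ and $w_1=\sqrt{w_0^2+\rho/64}$. Substitute $\lambda=w_0^2-w^2$, with $w$ in the disk $|w-w_1|<w_1-w_0/2$.

If $\lambda\in\mathcal K_1$, then $2(\Re w)^2=|w^2|+\Re w^2\le(\sqrt2-1)w_0^2$. This is impossible, since $\Re w>w_0/2$ in the disk. Furthermore,

$$
|\lambda|=|w-w_0||w+w_0|\le\big(2w_1-\tfrac32w_0\big)\big(2w_1+\tfrac12w_0\big)\le4w_1^2-\tfrac{11}4w_0^2\le\tfrac7{32}\rho,
$$

whereas $|\lambda|\ge\rho/4$ on $\mathcal K_2$. Thus $g(w_0^2-w^2)$ is positive and harmonic in the disk, and Harnack's inequality gives

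$$
g(0)\ge\frac{w_0}{4w_1}\,g(-\rho/64)\gtrsim\sqrt{\ell/\rho}\;g(-\rho/64).
$$

Multiplying the three estimates yields $g(0)\gtrsim\sqrt{\ell\rho/(LR)}$. ∎

### 3.2. Lower bounds

By a *scalar system* we mean the data

$$
\widehat A=\widehat E=Q=1,\qquad A=a,\qquad E=e,\qquad B=\sqrt{a\sigma},\qquad C=\sqrt{e\tau},
$$

with $\sigma,\tau>0$, subject to (1.1). Its characteristic polynomial is $(a-\lambda)(e-\lambda)f(\lambda)$. Let $\mathcal Z$ be the closure of the set of eigenvalues of all scalar systems. The next lemma adapts the familiar argument for normal matrices [10, 12].

**Lemma 3.3.** *If $\mathcal Z$ is infinite, then ${\rm RES}_k\ge\min_{q\in\Pi_k}\max_{\mathcal Z}|q|$.*

*Proof.* Choose finitely many scalar systems, each with an eigenvalue $\lambda_j$ and a unit eigenvector $y_j$ of its matrix $N$. Choose weights $\omega_j\ge0$ with sum $1$. Form the blockwise direct sum of two copies of each system; it satisfies (1.1). Let $v$ have the components $\sqrt{\omega_j}\,\Re y_j$ and $\sqrt{\omega_j}\,\Im y_j$ in these copies. Then $\|v\|=1$ and

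$$
\|q(N)v\|^2=\sum_j\omega_j|q(\lambda_j)|^2\qquad(q\in\Pi_k).
$$

This is convex in $q$ and linear in $\omega$. By the minimax theorem, a suitable $\omega$ makes its minimum equal to $\min_q\max_j|q(\lambda_j)|^2$.

Now let the finite sets increase to a dense subset of $\mathcal Z$. Polynomials of degree at most $k$ that are uniformly bounded at $k+1$ fixed points have bounded coefficients, so the minima converge to the minimum on $\mathcal Z$. ∎

We also use the simplest case of Beurling's estimate.

**Lemma 3.4.** *Let $v\ge0$ be continuous and subharmonic in $\mathbb C$, and let it vanish on $[\zeta_1,\zeta_2]\subset(0,\infty)$. Then*

$$
\max_{|\zeta|\le x}v\le3\sqrt{x/\zeta_2}\,\max_{|\zeta|\le\zeta_2}v\qquad\text{for }\zeta_1\le x\le\zeta_2 .
$$

*Proof.* The claim is trivial if $x\ge\zeta_2/4$. Otherwise, slit the disk $|\zeta-\zeta_1|<\zeta_2-\zeta_1$ along $[\zeta_1,\zeta_2]$. The map $w=\sqrt{(\zeta-\zeta_1)/(\zeta_2-\zeta_1)}$ takes it onto the upper half of the unit disk. There the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi|w|$. For $|\zeta|\le x$ we have $|w|^2\le8x/(3\zeta_2)$, and the maximum principle finishes the proof. ∎

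The key step is to apply Lemma 3.4 to the *parameters* of the scalar systems as well as to the eigenvalue variable.

**Lemma 3.5.** *Let $s_+\ge2s_-$. If a polynomial $q$ of degree at most $k$, $k\ge1$, satisfies $|q|\le1$ on $\mathcal Z$, then $\log|q(0)|\lesssim k/\nu$.*

*Proof.* Put $u=k^{-1}\max\{\log|q|,0\}$ and $U(x)=\max_{|\lambda|\le3x}u(\lambda)$. The function $u$ is continuous, subharmonic, and zero on $\mathcal Z$.

**Step I: subsets of $\mathcal Z$.** Let $\sigma\to0$ or $\tau\to0$ in a scalar system. This shows that $\mathcal Z$ contains $[a_-,a_+]$, $[e_-,e_+]$, and the roots of

$$
\lambda^2-t(1+\theta s)\lambda+ts=0 \tag{3.1}
$$

for the following two families:

- family $A$: $t\in[a_-,a_+]$ and $s\in[s_-,d]$, with $\theta=0$ for $\mathcal P$ and $\theta=1$ for $\mathcal P_{\rm F}$;
- family $E$: $t\in[e_-,e_+]$ and $s\in[s_-,s_+]$, with $\theta=1$.

For $\theta=t=1$, the roots are $1$ and $s$. For $\theta=1$ and $t,s\ge1$, the left side of (3.1) equals $ts(1-t)\le0$ at $\lambda=ts$. The larger root is then real and at least $ts$, and it varies continuously from the value $1$ at $t=s=1$. Therefore $[\ell,L]\subset\mathcal Z$.

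**Step II: the intermediate scales.** We claim that

$$
U(x_1)\lesssim(x_1/x_2)\,U(x_2) \tag{3.2}
$$

for each row of the following table. Rows 1 and 2 use a family whose lower bound for $t$ is $r$. Rows 3 and 4 use family $A$ and are needed only for $\mathcal P$.

| $x_1$ | $x_2$ | fixed parameter | $[\zeta_1,\zeta_2]$ | free parameter $\zeta$, solved from (3.1) |
|---|---|---|---|---|
| $\rho$ | $\sqrt r$ | $t=r$ | $[\rho^2/r,\,1]$ | $s=\lambda(r-\lambda)/(r-r\theta\lambda)$ |
| $\sqrt r$ | $1$ | $s=1$ | $[r,\,1]$ | $t=\lambda^2/((1+\theta)\lambda-1)$ |
| $1$ | $\sqrt d$ | $t=1$ | $[1,\,d]$ | $s=\lambda(1-\lambda)$ |
| $\sqrt d$ | $R$ | $s=d$ | $[1,\,R^2/d]$ | $t=\lambda^2/(\lambda-d)$ |

In each row, $x_1\le x_2$ and $\zeta_1/\zeta_2=(x_1/x_2)^2$. If $x_2<12x_1$, then (3.2) follows from monotonicity. Assume therefore that $x_2\ge12x_1$.

For complex $\zeta$, let $v(\zeta)$ be the sum of the values of $u$ at the two roots of (3.1). It is continuous, and it is subharmonic away from the finitely many zeros of the discriminant. Hence it is subharmonic in $\mathbb C$. It vanishes on $[\zeta_1,\zeta_2]$ by Step I, since $\rho^2/r\ge s_-$ and $R^2/d\le a_+$.

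The roots of $\lambda^2+c_1\lambda+c_0$ have modulus at most $|c_1|+|c_0|^{1/2}$. For $|\zeta|\le\zeta_2$, this is at most $3x_2$ in every row, so $v(\zeta)\le2U(x_2)$. Conversely, by the last column, every $\lambda$ with $|\lambda|\le3x_1$ is a root for some $|\zeta|\le18\zeta_1$. Here we use $|\lambda|\le1/4$ in rows 1 and 2, and $|\lambda|\le d/4$ in row 4. Lemma 3.4 now gives

$$
U(x_1)\le\max_{|\zeta|\le18\zeta_1}v\le6\sqrt{18}\,(x_1/x_2)\,U(x_2).
$$

Multiplying the inequalities (3.2) yields $U(\rho)\lesssim(\rho/R)\,U(R)$.

**Step III: the extreme scales.** Since $u=0$ on $[\ell,\rho]$, we have $U(\ell)\lesssim\sqrt{\ell/\rho}\,U(\rho)$. This follows from Lemma 3.4 if $3\ell\le\rho$, and from monotonicity otherwise.

Next, $u\le g_{[\ell,L]}$ by the Bernstein–Walsh inequality. Since $L\ge2\ell$, formula (1.4) gives $\cosh g_{[\ell,L]}\le1+16R/L$ on $|\lambda|\le3R$. Thus $U(R)\le\sqrt{32R/L}$. Altogether,

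$$
u(0)\le U(\ell)\lesssim\sqrt{\frac\ell\rho}\cdot\frac\rho R\cdot\sqrt{\frac RL}=\frac1\nu. \qquad ∎
$$

We can now state the main result.

**Theorem 3.1.** *Assume (1.2), and let $0<\varepsilon<1$. The worst-case iteration counts over the data satisfying (1.1) obey*

$$
\nu\log\frac1\varepsilon\lesssim{\rm IT}_{\mathcal P}(\varepsilon)\lesssim\nu\log\frac{2\nu}\varepsilon,\qquad
\nu_{\rm F}\log\frac1\varepsilon\lesssim{\rm IT}_{\mathcal P_{\rm F}}(\varepsilon)\lesssim\nu_{\rm F}\log\frac{2\nu_{\rm F}}\varepsilon,
$$

*where the two lower bounds assume $s_+\ge2s_-$.*

*Proof.* Take $q$ from Lemma 3.1 with $K=\mathcal K$, and represent $q(N)$ by Cauchy's integral over $\partial\mathcal K$. Theorem 2.1, Lemma 3.2 and $L/\ell\le\nu^2$ give, with an absolute $c>0$,

$$
\|q(N)\|\lesssim(L/\ell)^7\,k\,e^{-2ck/\nu}\lesssim\nu^{15}e^{-ck/\nu}.
$$

This proves the upper bounds. Lemma 3.5, applied to $q/\max_{\mathcal Z}|q|$, and Lemma 3.3 give ${\rm RES}_k\ge e^{-c'k/\nu}$ with an absolute $c'$. This proves the lower bounds. ∎

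**Remark 3.1.** Distinguishing the cases $a_+\ge d$ and $a_+<d$ in (1.3), we find

$$
\frac{\nu^2}{\nu_{\rm F}^2}=\frac{\max\{a_+d,\ e_+s_+R\}}{\max\{a_+d,\ e_+s_+\}}\ge1,
$$

with equality exactly when $d=1$ or $a_+\ge e_+s_+$. So the omission never improves the worst-case order. Replacing $Q$ by $dQ$ replaces $(s_-,s_+,d)$ by $(s_-/d,s_+/d,1)$, after which the two orders agree. For exact inner solves, this rescaling leaves $\nu_{\rm F}$ unchanged.

**Remark 3.2.** The lower bounds also hold in the Euclidean norm, because $\mathcal D=I$ in Lemma 3.3. The upper bounds hold in that norm with $\varepsilon$ replaced by $\varepsilon/\sqrt{\operatorname{cond}\mathcal D}$.

## 4. Exact inner solves

Throughout this section, $a_\pm=e_\pm=1$ and $\kappa=s_+/s_-$. Then (1.3) gives $\nu=\kappa^{1/2}d^{1/4}$ and $\nu_{\rm F}=\kappa^{1/2}$.

**Corollary 4.1.** *Let $\widehat A=A$, $\widehat E=E$ and $Q\preceq\Sigma\preceq\kappa Q$, with $\kappa\ge2$ and $0<\varepsilon\le1/(2\kappa)$. The worst-case count has exact order $\kappa^{3/4}\log(1/\varepsilon)$ for $\mathcal P$. It is $\lesssim\kappa^{1/2}\log(1/\varepsilon)$ for both $\mathcal P_{\rm F}$ and $\mathcal P_{\rm D}$.*

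*Proof.* For $\mathcal P$ and $\mathcal P_{\rm F}$, apply Theorem 3.1 with $s_-=1$ and $d=s_+=\kappa$.

For $\mathcal P_{\rm D}$ we recall the classical argument (cf. [9]). With $H=(\bar B\ \ \bar C^T)$, we have $N=\left(\begin{smallmatrix}I&-H^T\\H&0\end{smallmatrix}\right)$ and $N-N^2=\operatorname{diag}(H^TH,HH^T)$. The latter matrix is symmetric, its nonzero eigenvalues lie in $[1,\kappa]$, and its range contains that of $I-N$. Take $q(\lambda)=(1-\lambda)q_j(\lambda-\lambda^2)$, where $q_j\in\Pi_j$ is the scaled Chebyshev polynomial of $[1,\kappa]$. Then $\|q(N)\|\le2(1+\sqrt\kappa)e^{-2j/\sqrt\kappa}$. ∎

The reason for the loss is geometric. The eigenvalues for $\mathcal P_{\rm F}$ lie on a real segment of length about $\kappa$. The nonreal eigenvalues for $\mathcal P_{\rm D}$ lie on a vertical segment of length about $2\sqrt\kappa$. The spectrum for $\mathcal P$ can approach both segments at once. More precisely, define

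$$
\Lambda=[s_-,s_+]\cup\big\{\lambda:\ \Re\lambda\ge\tfrac12,\ \ s_-\le|\lambda|^2\le s_+,\ \ |\lambda-1|^2\le d\big\}.
$$

As for $\mathcal K$, rotation towards the positive real axis shows that $\Lambda$ and its complement are connected.

**Theorem 4.1.** *Assume (1.2) with $a_\pm=e_\pm=1$. The closure of the set of all possible eigenvalues of $\mathcal P^{-1}\mathcal A$ is $\Lambda$. Moreover,*

$$
{\rm RES}_k\ge e^{-kg_\Lambda(0)}\quad\text{for all }k,\qquad\lim_{k\to\infty}{\rm RES}_k^{1/k}=e^{-g_\Lambda(0)}.
$$

*If $s_-=s_+=1$, this limit is $1/2$. If $s_-\le1/4$ and $d\to\infty$, then, uniformly in $s_-$ and in $s_+\ge d$,*

$$
\frac{g_{[s_-,s_+]}(0)}{g_\Lambda(0)}=(1+o(1))\Big(\frac{27}{16}\Big)^{3/4}\frac{d^{1/4}}{\sqrt{1-s_-}}. \tag{4.1}
$$

The numerator in (4.1) is the classical worst-case rate for $\mathcal P_{\rm F}$. Thus (4.1) is the ratio of the two iteration counts as $\varepsilon\to0$, and its constant is about $1.48$.

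*Proof.* **Step I: the eigenvalues.** Formula (2.2) becomes

$$
(\lambda-1)f(\lambda)=\lambda^2-(1+\tau)\lambda+s .
$$

The two roots satisfy

$$
\lambda_1\lambda_2=s,\qquad\lambda_1+\lambda_2=1+\tau,\qquad(1-\lambda_1)(1-\lambda_2)=\sigma. \tag{4.2}
$$

For a nonreal pair, the conditions $\tau\ge0$, $s_-\le s\le s_+$ and $\sigma\le d$ are exactly those defining $\Lambda$. Real roots are positive and on the same side of $1$, so they lie between $1$ and $s$. All of $[s_-,s_+]$ is obtained with $\sigma=0$. Hence every eigenvalue lies in $\Lambda$, and $\mathcal Z=\Lambda$.

**Step II: the convergence factor.** The lower bound follows from Lemma 3.3 and the Bernstein–Walsh inequality.

For $\lambda\notin\Lambda$, Step I gives $|f(\lambda)|\ge\operatorname{dist}(\lambda,\Lambda)^2/|\lambda-1|$. So the resolvent of $N$ is bounded on each level curve $g_\Lambda=\delta>0$, uniformly over the data. For $\delta<g_\Lambda(0)$, Cauchy's formula and Lemma 3.1 with $K=\{g_\Lambda\le\delta\}$ give $\limsup{\rm RES}_k^{1/k}\le e^{\delta-g_\Lambda(0)}$. Now let $\delta\to0$.

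If $s_-=s_+=1$, then $\Lambda$ is the arc $|\arg\lambda|\le\pi/3$ of the unit circle. For such an arc, $e^{-g_\Lambda(0)}$ equals its capacity, which is $\sin(\pi/6)=1/2$ [17, Chapter 5].

**Step III: the constant.** Put $\Lambda_h=[s_-,s_+]\cup\{\xi\ge\frac12,\ |\lambda-\frac12|\le h\}$. Since $s_-\le1/4$,

$$
\Lambda_{\sqrt d-1/2}\subset\Lambda\subset\Lambda_{\sqrt d+1/2}.
$$

It therefore suffices to evaluate $g_{\Lambda_h}(0)$ for $h\sim\sqrt d$. The Möbius map

$$
w=\frac{h-\mathrm i(\lambda-\frac12)}{h+\mathrm i(\lambda-\frac12)}
$$

takes the exterior of the half-disk onto the sector $0<\arg w<3\pi/2$. For large $d$, the function $\zeta=\frac12(w^{2/3}+w^{-2/3})$ then maps the exterior of $\Lambda_h$ onto the plane slit along $(-\infty,\zeta_+]$ and $[\zeta_-,\infty)$. The images of $\infty$, $0$, $s_-$ and $s_+$ are

$$
\begin{aligned}
\zeta_\infty&=-\tfrac12, &\zeta_0&=\cos\big(\tfrac43\arctan\tfrac1{2h}\big),\\
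\zeta_-&=\cos\big(\tfrac43\arctan\tfrac{1-2s_-}{2h}\big),\qquad &\zeta_+&=\cos\big(\tfrac{2\pi}3+\tfrac43\arctan\tfrac h{s_+-1/2}\big).
\end{aligned}
$$

The map $(\zeta-\zeta_0)/(\zeta-\zeta_\infty)$ sends the two slits to a single positive interval. Hence $g_{\Lambda_h}(0)=\log\frac{\sqrt{\kappa_h}+1}{\sqrt{\kappa_h}-1}$, where the endpoint ratio of that interval is

$$
\kappa_h=\frac{(\zeta_0-\zeta_+)(\zeta_--\zeta_\infty)}{(\zeta_\infty-\zeta_+)(\zeta_--\zeta_0)}.
$$

As $d\to\infty$, both factors in the numerator tend to $3/2$. Uniformly in $s_\pm$, we also have

$$
\zeta_\infty-\zeta_+\sim\frac{2h}{\sqrt3\,s_+},\qquad\zeta_--\zeta_0\sim\frac{8s_-(1-s_-)}{9h^2}.
$$

Thus $\kappa_h\sim(27/16)^{3/2}\kappa\sqrt d/(1-s_-)$. Since $g_{\Lambda_h}(0)\sim2/\sqrt{\kappa_h}$ and $g_{[s_-,s_+]}(0)\sim2/\sqrt\kappa$, we obtain (4.1). ∎

In particular, even with all three diagonal blocks exact, GMRES with $\mathcal P$ does not terminate in a bounded number of steps, in contrast to $\mathcal P_{\rm D}$ and $\mathcal P_{\rm F}$.

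## 5. Examples

**Example 1. Distributed control [13, 18].** Let $A=\gamma M$, $E=M$ and $B=\pm M$, where $\gamma>0$ is a regularization parameter and $M$ is a mass matrix. Let $C$ be any nonsingular discrete state operator. The deterministic choice in [13] is

$$
Q=S+C^T\operatorname{diag}(M)^{-1}C .
$$

For linear triangular or bilinear rectangular elements, the eigenvalues of $\operatorname{diag}(M)^{-1}M$ lie in $[1/4,9/4]$ by Wathen's bounds [11]. Hence we may take $s_-=4/9$ and $s_+=4$. Moreover, $S\preceq Q$, so $d=1$.

Suppose that $\widehat A$ and $\widehat E$ have fixed spectral equivalence constants, as the diagonals of $A$ and $E$ do. Theorem 3.1 then bounds the count by $O(\log(2/\varepsilon))$ in the $\mathcal D^{-1}$-norm, uniformly in the mesh, in $\gamma$ and in $C$. This is consistent with the mesh independence observed in [13]. The fourth-root loss is absent because this $Q$ contains $S$ exactly.

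**Example 2. Systems on which the omission helps.** The comparison in Theorem 3.1 does not hold system by system. The reason is that, by (4.2), the omission factors an eigenvalue $s$ of $Q^{-1}\Sigma$ into two eigenvalues.

**Proposition 5.1.** *For every $\kappa\ge10$ and $k\ge1$, there is a system with $\widehat A=A$, $\widehat E=E$ and $Q\preceq\Sigma\preceq\kappa Q$ that has both of the following properties.*

1. *With $\mathcal P$, GMRES reaches any tolerance $\varepsilon\in(0,1)$ in $\lesssim\log(\kappa/\varepsilon)$ steps, for every initial residual.*
2. *With $\mathcal P_{\rm F}$, the relative residual after $k$ steps is at least $e^{-ck/\sqrt\kappa}$ for some initial residual, where $c$ is absolute.*

*Proof.* Write each $s\in[5,\kappa]$ as $s=\mu_1\mu_2$, with $1<\mu_1\le2$ and $\mu_2\in\{4,8,16,\dots\}$. Take the scalar system with $a=e=1$, $\sigma=(\mu_1-1)(\mu_2-1)$ and $\tau=\mu_1+\mu_2-1$. By (4.2), its eigenvalues with $\mathcal P$ are the distinct numbers $1,\mu_1,\mu_2$. The polynomial

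$$
q(\lambda)=(1-\lambda)\Big(1-\frac{2\lambda}3\Big)^j\prod_{4\le2^i\le\kappa}\Big(1-\frac\lambda{2^i}\Big)
$$

does not depend on $s$. It vanishes at $1$ and $\mu_2$, and $|q(\mu_1)|\le(\mu_1-1)3^{-j}$. Since $\|N\|\lesssim\kappa$,

$$
\|q(N)\|=|q(\mu_1)|\,\frac{\|(N-I)(N-\mu_2I)\|}{(\mu_1-1)(\mu_2-\mu_1)}\lesssim\kappa^23^{-j}.
$$

The degree of $q$ is at most $j+\log_2\kappa$, so part 1 holds for every direct sum of such systems.

With $\mathcal P_{\rm F}$, the same scalar system has the eigenvalue $s$. Take the direct sum over the $k+1$ Chebyshev extreme points of $[5,\kappa]$, and choose the initial residual as in Lemma 3.3. The relative residual after $k$ steps then equals the Chebyshev minimax value for $[5,\kappa]$. This is at least $\big(\frac{\sqrt{\kappa/5}-1}{\sqrt{\kappa/5}+1}\big)^k$, which proves part 2. ∎

## 6. Conclusions

Omitting one coupling block preserves positive stability, but the resulting preconditioner does not interpolate between the two classical ones. Under (1.1)–(1.2) with $s_+\ge2s_-$, its worst-case count for small tolerances has order $\nu\log(1/\varepsilon)$. For exact inner solves, this exceeds the fully coupled count by a factor of order $d^{1/4}$. The practical rule is to scale $Q$ so that it dominates the omitted part $BA^{-1}B^T$ of the Schur complement.

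The lower bounds concern the whole class (1.1), and a particular discretization may converge faster. For moderate tolerances, our upper and lower bounds differ by an additive term of order $\nu\log\nu$. The results apply to each positive definite realization of the randomized $Q$ of [13], but we have not studied the distribution of its constants $s_\pm$ and $d$.
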